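\documentclass[onecolumn,longbibliography,prx]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Qh}{\widehat{Q}}

\begin{document}

\title{Mutual Information Controls the Bond Dimension of Born Machines\\ for Noisy Log-Concave Data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The mutual information between parts of a dataset is widely used to predict whether a tensor network can model it. This practice rests on a one-sided argument: large mutual information forces a large bond dimension. We prove a converse for log-concave data in $\R^N$ observed through Gaussian noise. If the mutual information across every cut is at most $I$, then some continuous-valued matrix product state Born machine attains Kullback-Leibler error $\varepsilon$ with a bond dimension whose logarithm is at most $I+1$ times a polynomial in $\log(N/\varepsilon)$ and the signal-to-noise ratio. No locality or Markov property is assumed. A lower bound, valid for all feature maps and phases, matches this up to a factor of the same form. At a fixed signal-to-noise ratio, quasi-polynomial Born machines therefore exist exactly when $I$ is polylogarithmic in $N$. Both bounds extend to finite mixtures, with $I$ measured within the components. We also bound the feature dimension, and show by examples that neither the noise nor the log-concavity can be dropped. The results concern approximation and do not provide a training algorithm.
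\end{abstract}

\maketitle

\section{Introduction}

Tensor networks (TNs) owe much of their success in many-body physics to a criterion for when they work. A state of a chain whose R\'enyi entanglement entropies of some order below one obey an area law is close to a matrix product state (MPS) of small bond dimension~\cite{verstraete}. The same networks now serve as generative models, known as Born machines (BMs), in which a probability distribution is the squared modulus of an MPS~\cite{han}. Meiburg et al.~\cite{meiburg} developed these models for continuous variables. They left open the problem of choosing the feature dimension by a principle comparable to the area laws that guide the choice of bond dimension.

For classical data, however, even the principle for the bond dimension is incomplete. A dataset does not come with a wavefunction, so the quantity measured in practice is the Shannon mutual information between two groups of variables~\cite{lu,convy}. A small network can carry only a little of it. Whether little mutual information implies a small network is a separate question, and in general the answer is no. A random table of probabilities that all lie within a factor of two of each other has less than one bit of mutual information, yet it cannot be compressed.

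In this paper, we prove the missing implication for a nonparametric class of continuous distributions. Let $X\in\R^N$ be centered and log-concave, with variance at most $\kappa\sigma^2$ in every direction ($\kappa\ge1$), and add independent Gaussian noise of variance $\sigma^2$ to each coordinate. Let $I$ be the largest mutual information of the noisy data across a cut of the chain. Let $\chi_\varepsilon$ be the least bond dimension of a BM within total variation distance $\varepsilon\le1/4$ of the noisy distribution. We show that
\begin{equation}\label{eq:intro}
I-C\sqrt{\kappa\ell^3(I+1)}\;\le\;\log\chi_\varepsilon\;\le\;C\kappa\ell^7\,(I+\kappa\ell^5),
\qquad \ell=\lceil\log(N\sqrt\kappa/\varepsilon)\rceil ,
\end{equation}
where $C$ is a universal constant. The upper bound uses only $O(\sqrt\kappa\,\ell^3)$ Hermite features per site, while the lower bound allows arbitrary feature maps. The distribution may have interactions of any order and range, and the number of variables enters only through $I$ and logarithms. We extend both bounds to mixtures of log-concave components, with no separation assumed between them. Finally, we show that the upper bound fails without noise, fails for unrestricted noisy data, and fails when BMs are replaced by hidden Markov models.

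\section{Background}

Throughout, $N\ge2$, logarithms are natural, and $C,c>0$ denote universal constants that may change from line to line. We write $Z$ for a standard Gaussian vector independent of the data and $\gamma$ for its law, and we identify distributions with their densities.

\subsection{Continuous-valued Born Machines}

Choose $D$ orthonormal feature functions $f_0,\dots,f_{D-1}\in L^2(\R)$ at each site. A continuous-valued MPS~\cite{meiburg} is a function
\begin{equation}
\Phi(y)=\sum_{k_1,\dots,k_N}A^{(1)}[k_1]\cdots A^{(N)}[k_N]\;f_{k_1}(y_1)\cdots f_{k_N}(y_N),
\end{equation}
where the $A^{(j)}[k]$ are complex matrices of size at most $\chi\times\chi$, the first being rows and the last columns. We call $\chi$ the bond dimension and $D$ the feature dimension. When $\|\Phi\|_2=1$, the associated BM is the density $\Qh=|\Phi|^2$.

The \emph{cut} $n$ separates $y_{\le n}$ from $y_{>n}$. The \emph{rank} of a function across it is the least number of products $u(y_{\le n})v(y_{>n})$ that sum to the function. Thus $\Phi$ has rank at most $\chi$, and $\Qh$ has rank at most $\chi^2$, across every cut.

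\subsection{Mutual Information}

We measure errors by the Kullback-Leibler divergence $\KL(Q,Q')=\int Q\log(Q/Q')$ and the total variation distance $\TV(Q,Q')=\frac12\int|Q-Q'|$. The former is the excess negative log likelihood of the model $Q'$, and it bounds the latter through Pinsker's inequality $2\,\TV^2\le\KL$. If $\mu,\mu'$ are the marginals of $Q$ on the two sides of cut $n$, the mutual information across that cut is
\begin{equation}
I_n(Q)=\KL(Q,\mu\otimes\mu').
\end{equation}
An area law for a family of distributions on chains is a bound on $I_n$ that is uniform in $n$ and $N$.

\subsection{Related Work}

Lu et al.~\cite{lu} and Convy et al.~\cite{convy} proposed the scaling of mutual information as a guide to TN architectures, based on the fact that entanglement bounds it from above. Our lower bound is a version of that fact which tolerates constant approximation error for continuous variables. In the converse direction, even an area law for the von Neumann entanglement entropy does not by itself give an efficient MPS~\cite{schuch}.

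The universal approximation theorem for densities in~\cite{meiburg} concerns smooth targets bounded away from zero on a box, and its constants depend on the target. Its rank estimate comes from~\cite{bigoni}. Griebel and Harbrecht~\cite{griebel} point out that this estimate overlooks a growth of the ranks with dimension, and we do not use it.

Known bounds that remain small in high dimension require specific structure. Rohrbach et al.~\cite{rohrbach} treat Gaussians whose precision matrices have off-diagonal blocks of low numerical rank. Aizenman and Warzel~\cite{aizenman} bound the entanglement of lattice states under a decorrelation hypothesis. Li et al.~\cite{li} obtain polynomial bond dimension for mixed-state BMs when the target satisfies a log-Sobolev inequality and induces a local, gapped Hamiltonian. Our bounds are only quasi-polynomial under an area law, but they need no locality and apply at every value of the mutual information. For log-concave vectors, Li and El Gamal~\cite{elgamal} bound a multiparty common information by the dual total correlation plus a term of order $N^2$, whereas our additive term is polylogarithmic in $N$.

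Several tools in our proofs come from convex geometry. We use the heat flow map of Kim and Milman~\cite{kim} and the stochastic localization estimates of Klartag and Lehec~\cite{klartaglehec,klartag}. Mikulincer and Shenfeld~\cite{mikulincer} combined such estimates with a related map to bound its derivative on average, and Milman~\cite{milmanspectral} used Lipschitz maps to transfer Gaussian spectral bounds. Polynomial approximation under log-concave measures is studied in~\cite{bizeul,strongly}. To our knowledge, the passage from Shannon mutual information to the rank of $\sqrt Q$ for this class is new.

\section{Noisy Log-Concave Mixtures}\label{s:class}

A random vector is \emph{log-concave} if it has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. Examples include Gaussians, point masses, and uniform distributions on convex bodies, such as the rotated hypercube of~\cite{meiburg}. Fix a noise level $\sigma>0$. We call the law of $X+\sigma Z$ \emph{noisy log-concave} when $X$ is log-concave.

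A \emph{noisy log-concave mixture with parameters $(m,\kappa,L)$} is a density
\begin{equation}
Q=\sum_{a=1}^m\pi_aQ_a,\qquad Q_a=\text{law of }X^{(a)}+\sigma Z,
\end{equation}
where the weights $\pi_a>0$ sum to one, $\kappa,L\ge1$, and each $X^{(a)}$ is log-concave with
\begin{equation}
\Cov\,X^{(a)}\preceq\kappa\sigma^2\,\Id,\qquad \max_j\E\big(X^{(a)}_j\big)^2\le L^2\sigma^2 .
\end{equation}
Here $\kappa$ is the signal-to-noise ratio within a component, and $L$ is the range of one coordinate in units of the noise. For a single centered component we may take $L=\sqrt\kappa$. Given an accuracy $0<\varepsilon\le1/4$, we set
\begin{equation}\label{eq:Iell}
I=\max_{a,n}I_n(Q_a),\qquad \ell=\lceil\log(NmL/\varepsilon)\rceil .
\end{equation}

For $m=1$, the quantity $I$ is the mutual information of the data. In general, conditioning on the component label shows that $I_n(Q)$ and $\sum_a\pi_aI_n(Q_a)$ differ by at most $\log m$. Independent noise cannot increase mutual information, so an area law for the clean components also bounds $I$.

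\section{Feature Dimension}

We use the Hermite feature map of~\cite{meiburg} at the scale $\sigma\sqrt L$. That is, $f_0,f_1,\dots$ are obtained by orthonormalizing the functions $y^ke^{-y^2/(2L\sigma^2)}$. The number of features needed does not depend on correlations or on log-concavity.

\begin{restatable}{thm}{featurethm}\label{thm:feature}
Let $B,L\ge1$, and let $X\in\R^N$ be any random vector with $\|X_j\|_{L^q}\le BqL\sigma$ for all $j$ and all $q\ge2$. Let $Q$ be the law of $X+\sigma Z$, and let $\Pi_j$ project the $j$th variable onto the first $D$ Hermite features. There is a constant $C_B$, depending only on $B$, such that for every integer $p\ge1$ and every $D\ge C_BLp^3$,
\[
\|\sqrt Q-\Pi_j\sqrt Q\|_2\le e^{-p}.
\]
\end{restatable}

The proof is given in Appendix~\ref{a:feature}. Up to logarithms, it is therefore enough to take $D$ equal to the range of a variable divided by the noise level. This gives a rule of the kind requested in~\cite{meiburg} for noisy data, on an unbounded domain and without a lower bound on the density.

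\section{Bond Dimension from Mutual Information}

Our main result is the following.

\begin{restatable}{thm}{upperthm}\label{thm:upper}
Let $Q$ be a noisy log-concave mixture with parameters $(m,\kappa,L)$, let $0<\varepsilon\le1/4$, and define $I,\ell$ by Eq.~\ref{eq:Iell}. There is a continuous-valued MPS BM $\Qh$ with Hermite features such that $\KL(Q,\Qh)\le\varepsilon$ and
\[
\log\chi\le C\kappa\ell^7\,(I+\kappa\ell^5),\qquad D\le CL\ell^3 .
\]
\end{restatable}

The proof occupies Appendices~\ref{a:ratio} to~\ref{a:upper}. For one component and one cut, write $\sqrt Q=\sqrt{\mu\otimes\mu'}\,e^{\iota/2}$, where $\iota$ is the logarithm of the ratio of $Q$ to the product of its marginals. The hypothesis controls only the mean of $\iota$. Noise and log-concavity bound all derivatives of $\iota$ of order at least two, but with a factor $\sqrt N$ that would make the resulting bond dimension exponential. We remove this factor by interpolating between derivatives whose orders differ by about $\log N$. A displacement of $Q$ along $-\nabla\iota$ then bounds the first derivative in terms of $I$. As a result, $e^{\iota/2}$ is smooth on a scale set by $I$, $\kappa$ and logarithms. We finish by showing that all such functions of $y_{\le n}$ are close to one space of small dimension, outside a set of small probability.

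The linear dependence of $\log\chi$ on $I$ is necessary for every distribution in the class.

\begin{restatable}{thm}{lowerthm}\label{thm:lower}
Let $Q$ be a noisy log-concave mixture with parameters $(m,\kappa,L)$, let $0<\varepsilon\le\frac14\min_a\pi_a$, and define $I,\ell$ by Eq.~\ref{eq:Iell}. Every continuous-valued MPS BM with $\TV(Q,\Qh)\le\varepsilon$, whatever its feature maps, satisfies
\[
\log\chi\ge I-C\sqrt{\kappa\ell^3(I+1)} .
\]
\end{restatable}

Theorem~\ref{thm:lower} is proved in Appendix~\ref{a:lower}. Together with Theorem~\ref{thm:upper} at accuracy $\varepsilon^2$ and Pinsker's inequality, it gives Eq.~\ref{eq:intro}. The same three facts give the following characterization, where quasi-polynomial means $\exp((\log N)^{O(1)})$.

\begin{cor}
Consider a sequence of centered noisy log-concave distributions on $\R^N$, $N\to\infty$, with $\kappa\le(\log N)^{O(1)}$. The following are equivalent:
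\begin{enumerate}
\item[(i)] $I\le(\log N)^{O(1)}$.
\item[(ii)] BMs with quasi-polynomial bond dimension and arbitrary feature maps attain total variation error $1/4$.
\item[(iii)] BMs with quasi-polynomial bond dimension and $(\log N)^{O(1)}$ Hermite features attain KL error $1/N$.
\end{enumerate}
\end{cor}

In this regime, learned feature maps and optimized phases can lower $1+\log\chi$ by at most a polylogarithmic factor. This applies in particular to the compression layer of~\cite{meiburg}. Beyond area laws, Eq.~\ref{eq:intro} shows that $I=N^{\alpha+o(1)}$ with $\alpha>0$ implies $\log\chi_\varepsilon=N^{\alpha+o(1)}$ at fixed $\varepsilon$.

Theorem~\ref{thm:upper} also has content when $I=0$, because the square root of a mixture is not the sum of the square roots of its terms. For example, it gives $\log\chi\le C\ell^{12}$ for an isotropic Gaussian kernel density estimate built from any $m$ points of $[-L\sigma,L\sigma]^N$, however the kernels overlap.

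\section{Necessity of the Assumptions}

The following examples show which parts of Theorem~\ref{thm:upper} cannot be removed.

\begin{restatable}{thm}{limitthm}\label{thm:limits}
The following hold for all sufficiently large even $N$, with arbitrary feature maps.
\begin{enumerate}
\item[(a)] There is a log-concave density $P$ with covariance at most $C\,\Id$ and $\max_nI_n(P)\le\log(CN)$ such that every BM with $\TV(P,\Qh)\le c$ has $\chi\ge e^{cN}$.
\item[(b)] There is a random vector $X\in[-1,1]^N$ such that the law $Q$ of $X+Z$ has $\max_nI_n(Q)\le2$, and every BM with $\TV(Q,\Qh)\le c$ has $\chi\ge e^{cN/\log N}$.
\item[(c)] There is a Gaussian $Q$, noisy log-concave with $\kappa=2$, $L=1$ and $I\le1$, such that every BM with $\TV(Q,\Qh)\le1/N$ has $\log\chi\ge c\log^2N/\log\log N$. Every hidden Markov model within total variation distance $1/50$ of this $Q$ has at least $e^{c\sqrt N}$ hidden states.
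\end{enumerate}
\end{restatable}

The proof is given in Appendix~\ref{a:limits}. By (a), log-concavity without noise is not enough, and by (b), neither is noise alone. By (c), the quasi-polynomial bound under an area law cannot be made polynomial in $N/\varepsilon$. The last assertion is an instance of the known gap between classical and quantum resources for generating correlations~\cite{wyner,ambainis}. We include it to show that Theorem~\ref{thm:upper} depends on the use of amplitudes.

\section{Conclusions}

For log-concave data observed through Gaussian noise, mutual information determines the logarithm of the bond dimension of a BM up to factors polynomial in the signal-to-noise ratio and $\log(N/\varepsilon)$. The feature dimension is bounded separately, in terms of the range of each variable relative to the noise. For mixtures, the same conclusions hold with the largest mutual information of a component, once the error is small enough to resolve every component.

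We have not optimized the powers of $\ell$, and they are too large to guide numerical choices. Finding the correct powers is a natural problem. Our results also do not say whether likelihood training by local sweeps finds the approximating MPS. Finally, they do not cover strongly coupled nonconvex models such as the nearly critical XY model studied in~\cite{meiburg}. Theorem~\ref{thm:limits}(b) shows that an extension in that direction will need some hypothesis in place of log-concavity.

\appendix

\section{Preliminaries}\label{a:prelim}

By rescaling, we take $\sigma=1$ in Appendices~\ref{a:feature} to~\ref{a:lower}. We write $\nabla^kg$ for the tensor of all $k$th partial derivatives of $g$, and $|\cdot|$ for the Euclidean norm of the entries of a tensor. Marginals, products and convolutions of log-concave laws are log-concave. We use the following published results.

\begin{enumerate}
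\item[(F1)] If $X$ is log-concave and $r>0$, every conditional law of $X$ given $rX+Z$ satisfies the Poincar\'e inequality $\mathrm{Var}\,g\le r^{-2}\E|\nabla g|^2$. In particular its covariance is at most $r^{-2}\Id$~\cite{bgl}.

\item[(F2)] A log-concave law on $\R^N$ with covariance at most $\kappa\,\Id$ has Poincar\'e constant at most $C\kappa\log N$~\cite{klartag}. By the standard passage to higher exponents~\cite{milmanconvex}, locally Lipschitz functions then satisfy
\[
\|g-\E g\|_q\le Cq\sqrt{\kappa\log N}\,\|\nabla g\|_q\qquad(q\ge2).
\]

\item[(F3)] If $X\in\R^n$, $n\ge2$, is log-concave with identity covariance and $0<t\le1/(C\log^2n)$, then
\[
\Pr\big(\|\Cov(X\mid\sqrt t\,X+Z)\|_\op\ge2\big)\le e^{-1/(Ct)}.
\]
This is Lemma~5.2 of~\cite{klartaglehec} combined with~\cite{klartag}; see Eq.~3.2 of~\cite{guan} for this form.

\item[(F4)] A real log-concave variable satisfies $\|\xi\|_q\le Cq\|\xi\|_2$ for $q\ge2$~\cite{bgvv}.

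\item[(F5)] Under $\gamma$, a polynomial $u$ of degree $k$ satisfies $\|u\|_q\le q^{k/2}\|u\|_2$ for $q\ge2$. Also, the $L^2(\gamma)$ distance of $g$ from the polynomials of degree less than $d$ is at most $d^{-1/2}\|\nabla g\|_2$~\cite{bgl}.
\end{enumerate}

We also use Fa\`a di Bruno's formula in the form
\begin{equation}\label{eq:faa}
|\nabla^k(\varphi\circ u)|\le\sum_{\mathcal P}|\varphi^{(|\mathcal P|)}(u)|\prod_{S\in\mathcal P}|\nabla^{|S|}u|,
\end{equation}
where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. Two elementary bounds accompany it:
\begin{equation}\label{eq:partitions}
\sum_{\mathcal P}|\mathcal P|!\le k^k,\qquad
\sum_{\mathcal P}\rho^{|\mathcal P|}R^{k-|\mathcal P|}\le(\rho+kR)^k\quad(\rho,R\ge0).
\end{equation}
For the first, an ordered partition defines a map from $\{1,\dots,k\}$ to itself. For the second, each element in turn either opens a block or joins one of fewer than $k$ blocks.

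\section{Proof of the Feature Dimension Bound}\label{a:feature}

\featurethm*

Write $\psi=\sqrt Q$, $Y=X+Z$ and $\partial=\partial/\partial y_j$. Differentiating the Gaussian kernel gives
\[
\partial^bQ/Q=(-1)^b\,\E[\mathrm{He}_b(Z_j)\mid Y],
\]
where $\mathrm{He}_b$ is the monic Hermite polynomial, of norm $\sqrt{b!}$ in $L^2(\gamma)$. By (F5), for $1\le b\le k$ this function has $L^{4k/b}(Q)$ norm at most $(4k)^{b/2}$. The $s$th derivative of $\sqrt x$ has modulus at most $s!\,x^{1/2-s}$. Hence Eqs.~\ref{eq:faa} and~\ref{eq:partitions} and H\"older's inequality give
\begin{equation}
\|\partial^k\psi/\psi\|_{L^4(Q)}\le(2k^{3/2})^k .
\end{equation}

The lowering operator $\hat a=\sqrt{L/2}\;e^{-y_j^2/2L}\,\partial\,e^{y_j^2/2L}$ satisfies $\hat af_k=\sqrt k\,f_{k-1}$. For a standard Gaussian variable $G$,
\[
e^{-y_j^2/2L}\,\partial^b\big(e^{y_j^2/2L}\big)=\E_G\big(y_j/L+G/\sqrt L\big)^b .
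\]
For $b\le p$, the moment assumption bounds the $L^4(Q)$ norm of this function by $(CBp)^b$. The Leibniz rule and the Cauchy-Schwarz inequality now yield $\|\hat a^p\psi\|_2^2\le(CB^2Lp^3)^p$.

On the other hand, expanding in the $f_k$ gives $\|\hat a^p\psi\|_2^2\ge(D-p)^p\|\psi-\Pi_j\psi\|_2^2$ for $D>p$. Comparing the two bounds proves Theorem~\ref{thm:feature}. \qed

\section{Derivatives of Log-Likelihood Ratios}\label{a:ratio}

A noisy log-concave density can be written as
\begin{equation}
Q=\gamma\,e^{\Lambda},\qquad \Lambda(y)=\log\E\,e^{y\cdot X-|X|^2/2}.
\end{equation}
Since $\nabla^2\Lambda(y)=\Cov(X\mid X+Z=y)$, (F1) shows that the Hessians of both $\Lambda$ and $-\log Q$ lie between $0$ and $\Id$. We first bound the higher derivatives by the familiar device of iterating a Poincar\'e inequality on Appell polynomials.

\begin{lemma}\label{lem:cumulant}
For every unit vector $v$ and every $k\ge1$, we have $|\partial_v\nabla^k\Lambda|\le k!$ everywhere.
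\end{lemma}

\begin{proof}
Fix $y$, and take expectations under the law of $X$ given $X+Z=y$. Put
\[
e_\theta(x)=\exp\big(\theta\cdot x-\Lambda(y+\theta)+\Lambda(y)\big),\qquad H_k(x)=\nabla_\theta^ke_\theta(x)\big|_{\theta=0}.
\]
Since $\E e_\theta=1$, we have $\E H_k=0$ for $k\ge1$. For a symmetric tensor $T$ of order $k$, with slices $T_j$, the identity $\partial_{x_j}e_\theta=\theta_je_\theta$ gives $\partial_{x_j}\langle T,H_k\rangle=k\langle T_j,H_{k-1}\rangle$. Thus (F1) and induction from $H_0=1$ show that
\[
\E\langle T,H_k\rangle^2\le k^2\sum_j\E\langle T_j,H_{k-1}\rangle^2\le(k!)^2|T|^2 .
\]
Differentiating $\partial_v\Lambda(y+\theta)=\E[(v\cdot X)e_\theta]$ a further $k$ times gives
\[
\langle T,\partial_v\nabla^k\Lambda(y)\rangle=\Cov\big(v\cdot X,\langle T,H_k\rangle\big).
\]
As $\mathrm{Var}(v\cdot X)\le1$, the right side is at most $k!\,|T|$.
\end{proof}

The next lemma is where relative entropy takes the place of dimension.

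\begin{lemma}\label{lem:ratio}
Let $Q,Q'$ be noisy log-concave densities on $\R^N$, where $Q$ is the law of $X+Z$ with $\Cov X\preceq\kappa\,\Id$ and $\kappa\ge1$. Put $h=\log(Q/Q')$ and $K=\KL(Q,Q')$. Let $p\ge\max(3,\log N)$ be an integer and $R=20p$. Then
\begin{align}
\|\nabla h\|_{L^2(Q)}^2&\le10R^2K+1,\label{eq:fisher}\\
\|\nabla^kh\|_{L^{8p}(Q)}&\le Cp\sqrt{K+\kappa p}\;R^{k-1}\qquad(1\le k\le p).\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Write $Q=e^{-V}$, $Q'=e^{-V'}$ and $b_k=\|\nabla^kh\|_{L^2(Q)}$. All expectations are under $Q$. Since $h=\Lambda-\Lambda'$, we have $\|\nabla^2h\|_\op\le1$. By Lemma~\ref{lem:cumulant}, for $k\ge1$,
\begin{equation}\label{eq:crude}
|\nabla^kh|\text{ is }2k!\text{-Lipschitz},\qquad b_{k+1}\le2\sqrt N\,k! .
\end{equation}
All functions below grow at most polynomially and $Q$ has exponential tails, which justifies the integrations by parts.

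\emph{a. Compare successive derivatives.} The operator $\mathcal L=\Delta-\nabla V\cdot\nabla$ satisfies $\E|\nabla g|^2=-\E[g\,\mathcal Lg]$, and Bochner's formula gives
\[
\E(\mathcal Lg)^2=\E|\nabla^2g|^2+\E\langle\nabla^2V\,\nabla g,\nabla g\rangle\le\E|\nabla^2g|^2+\E|\nabla g|^2 .
\]
Apply these to each entry of $\nabla^kh$, sum over entries, and use Cauchy-Schwarz. The result is
\begin{equation}\label{eq:interp}
b_{k+1}^2\le b_k\,(b_{k+2}+b_{k+1}).
\end{equation}

We claim that $b_{k+1}\le\max(Rb_k,R^k)$ for $1\le k\le p$. Suppose this fails for some $k$. By Eq.~\ref{eq:interp}, $b_k>0$, and the ratio $b_{j+1}/b_j$ decreases by at most one when $j$ increases by one. It exceeds $R$ at $j=k$, so it is at least $10p$ for $k\le j\le k+p$. Hence
\[
b_{k+p+1}\ge R^k(10p)^p\ge10\cdot5^p\,(2p)^{k+p}.
\]
But Eq.~\ref{eq:crude} gives $b_{k+p+1}\le2e^{p/2}(2p)^{k+p}$, a contradiction. The claim implies, by induction,
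\begin{equation}\label{eq:growth}
b_k\le(b_1+1)R^{k-1}\qquad(1\le k\le p).
\end{equation}

\emph{b. Bound the first derivative.} Let $s=1/(5R^2)$. The map $y\mapsto y-s\nabla h(y)$ is a diffeomorphism of $\R^N$. If $Q_s$ is the image of $Q$ under it, a change of variables gives
\[
0\le\KL(Q_s,Q')=\E\big[-V(y)-\log\det(\Id-s\nabla^2h)+V'(y-s\nabla h)\big].
\]
Now use $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, the bound $\nabla^2V'\preceq\Id$, and the identity $\E\Delta h=\E[\nabla V\cdot\nabla h]$. Since $h=V'-V$, we obtain
\[
0\le K-sb_1^2+s^2\big(b_2^2+\tfrac12b_1^2\big).
\]
By Eq.~\ref{eq:growth}, $b_2^2\le2R^2(b_1^2+1)$, so the last term is at most $\frac s2b_1^2+\frac{2s}5$. This proves Eq.~\ref{eq:fisher}.

\emph{c. Pass to higher moments.} The law $Q$ is log-concave with covariance at most $2\kappa\,\Id$. By (F2) and Eq.~\ref{eq:crude},
\[
\|\nabla^kh\|_{L^{8p}(Q)}\le b_k+Cp\sqrt{\kappa p}\;k! .
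\]
Since $k!\le p^{k-1}$, Eqs.~\ref{eq:fisher} and~\ref{eq:growth} give Eq.~\ref{eq:high}.
\end{proof}

\section{A Small Space for Smooth Functions}\label{a:space}

In this appendix, $X\in\R^n$ is compactly supported and log-concave, with $n\le N$ and $\Cov X\preceq\kappa\,\Id$ for some $\kappa\ge1$. We let $\mu$ be the law of $X+Z$ and fix an integer $p\ge\max(3,\log N)$.

\subsection{Transport from the Gaussian}

A covariance bound does not make $\mu$ the image of $\gamma$ under a map with a small Lipschitz constant, because $\mu$ may have exponential tails over a long range. We instead bound the derivative on most of the space, by a quantity whose reciprocal is Lipschitz.

\begin{lemma}\label{lem:transport}
There are a diffeomorphism $T$ of $\R^n$ carrying $\gamma$ to $\mu$, a $C$-Lipschitz function $w:\R^n\to(0,1]$, and a number $1\le M\le Cp\sqrt\kappa$, such that
\[
\|\nabla T\|_\op\le1/w,\qquad \gamma(w<1/M)\le e^{-8p}.
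\]
\end{lemma}

\begin{proof}
Let $A_r(y)=\Cov(X\mid rX+Z=y)$. By (F1), $\|A_r\|_\op\le r^{-2}$.

\emph{a. Remove the normalization in (F3).} We claim that whenever $t=\kappa r^2\le1/(Cp^2)$,
\begin{equation}\label{eq:covtail}
\Pr\big(\|A_r(rX+Z)\|_\op>8\kappa\big)\le e^{-1/(C\kappa r^2)}.
\end{equation}
We may assume $t\le\frac12$, and also $n\ge2$ by appending a zero coordinate. Put
\[
\Sigma=\Cov X,\qquad \Sigma_1=\frac{\kappa\,\Id-\Sigma}{1+t},\qquad \Sigma_2=\Sigma+\Sigma_1=\frac{\kappa\,\Id+t\Sigma}{1+t}.
\]
Let $X'=X+G_1$ and $U=X'+G_2$, where $G_1,G_2$ are independent centered Gaussians with covariances $\Sigma_1$ and $\Sigma_2/t$. These covariances sum to $r^{-2}\Id$, so $(X,rU)$ has the law of $(X,rX+Z)$.

The vector $X'$ is log-concave with invertible covariance $\Sigma_2\preceq\kappa\,\Id$. Applying (F3) to $\Sigma_2^{-1/2}X'$ gives $\Cov(X'\mid U)\preceq2\kappa\,\Id$, except with probability $e^{-1/(Ct)}$. Moreover $\E[X'\mid X,U]=(\Id-r^2\Sigma_1)X+r^2\Sigma_1U$, so
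\[
\Cov(X'\mid U)\succeq(\Id-r^2\Sigma_1)\,\Cov(X\mid U)\,(\Id-r^2\Sigma_1).
\]
Since $0\preceq r^2\Sigma_1\preceq\frac12\Id$, Eq.~\ref{eq:covtail} follows.

\emph{b. Construct the map.} The vector field $v_r(y)=\E[X\mid rX+Z=y]$ is smooth on $[0,1]\times\R^n$. By compact support it is bounded, as is its derivative $\nabla v_r=rA_r$. The laws of $rX+Z$ solve the continuity equation with velocity $v_r$. The flow $\partial_rT_r=v_r\circ T_r$, started from the identity, therefore carries $\gamma$ to the law of $rX+Z$. This is the construction of~\cite{kim}, reparameterized. Gr\"onwall's inequality gives
\[
\|\nabla T_r(x)\|_\op\le M_r(x):=\exp\int_0^r s\,\|A_s(T_sx)\|_\op\,ds .
\]
Set $T=T_1$ and $w=1/M_1$.

\emph{c. Show that $w$ is Lipschitz.} Let $u,v$ be unit vectors, and let $\bar X$ be $X$ minus its conditional mean given $rX+Z=y$. The conditional law is log-concave, so (F4) and (F1) give
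\[
|\partial_u\langle v,A_rv\rangle|=r\,\big|\E[(u\cdot\bar X)(v\cdot\bar X)^2\mid rX+Z=y]\big|\le Cr\|A_r\|_\op^{3/2}\le C\|A_r\|_\op .
\]
Hence $\log M_1$ is locally Lipschitz, and almost everywhere
\[
|\nabla\log M_1|\le C\int_0^1r\,\|A_r\circ T_r\|_\op\,M_r\,dr=C(M_1-1).
\]
It follows that $|\nabla w|\le C$.

\emph{d. Bound the exceptional set.} Let $r_0=1/(C_1p\sqrt\kappa)$, with $C_1$ a large universal constant. Splitting the integral that defines $M_1$ at $r_0$ gives
\[
\log M_1(x)\le\log(1/r_0)+4\kappa r_0^2+\int_0^{r_0}\mathbf 1\{\|A_r(T_rx)\|_\op>8\kappa\}\,\frac{dr}r .
\]
By Eq.~\ref{eq:covtail}, the $\gamma$-expectation of the last term is at most $\int_0^{r_0}e^{-1/(C\kappa r^2)}\,dr/r\le e^{-8p}$. Markov's inequality proves the lemma with $M=e^2/r_0$.
\end{proof}

\subsection{Approximation to High Order}

\begin{lemma}\label{lem:space}
There is a set $G\subseteq\R^n$ with $\mu(G)\ge1-e^{-8p}$ that has the following property. For every $\Gamma\ge p$ there is a subspace $W\subseteq L^2(G,\mu)$ with $\log\dim W\le C\kappa p^3\Gamma^2$ such that every smooth $g$ satisfies
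\begin{equation}\label{eq:space}
\dist_{L^2(G,\mu)}(g,W)^2\le e^{-8p}\sum_{k=0}^p\Gamma^{-2k}\|\nabla^kg\|_{L^2(\mu)}^2
\end{equation}
whenever the right side is finite.
\end{lemma}

\begin{proof}
With $T,w,M$ from Lemma~\ref{lem:transport}, define the increasing sets
\[
G_j=T\Big(\Big\{w\ge\frac{1-j/(2p)}{M}\Big\}\Big),\qquad 0\le j\le p,
\]
and take $G=G_0$. Write $\|\cdot\|_{(j)}$ and $\dist_{(j)}$ for the norm and distance in $L^2(G_j,\mu)$. Let $\mathcal Dg=(pg,\partial_1g,\dots,\partial_ng)$, and let $\mathcal D$ act entrywise on tuples. Put $\delta=e^{-5}/\Gamma$.

\emph{a. One derivative.} For $j<p$, a piecewise linear function of $w$ gives a $CpM$-Lipschitz cutoff $\eta_j$ that equals one on $T^{-1}G_j$ and vanishes outside $T^{-1}G_{j+1}$. On the latter set, $\|\nabla T\|_\op\le2M$. Therefore
\[
\big\|\nabla\big(\eta_j\cdot(g\circ T)\big)\big\|_{L^2(\gamma)}\le CM\|\mathcal Dg\|_{(j+1)} .
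\]
Let $W_1$ consist of the functions $u\circ T^{-1}$, where $u$ is a polynomial of degree less than $d=\lceil(CM/\delta)^2\rceil$. Then $\dim W_1\le(n+1)^d$, and (F5) gives
\begin{equation}\label{eq:jackson}
\dist_{(j)}(g,W_1)\le\delta\|\mathcal Dg\|_{(j+1)} .
\end{equation}

\emph{b. Iteration.} We adapt the usual proof that Kolmogorov widths are multiplicative~\cite{pietsch}. For $1\le k\le p$, we construct $W_k\subseteq L^2(G_{p-k},\mu)$ with
\begin{equation}\label{eq:iterate}
\dim W_k\le(n+2)^{k-1}\dim W_1,\qquad \dist_{(p-k)}(g,W_k)\le\delta^k\|\mathcal D^kg\|_{L^2(\mu)} .
\end{equation}
The case $k=1$ follows from Eq.~\ref{eq:jackson}.

Given $W_k$ with $k<p$, let $j=p-k-1$, and let $\Pi$ be the orthogonal projection onto $W_1$ in $L^2(G_j,\mu)$. By Eq.~\ref{eq:jackson}, the rule $S(\mathcal Dg)=g-\Pi g$ defines a linear map of norm at most $\delta$ from a subspace of $L^2(G_{j+1},\mu)^{n+1}$ to $L^2(G_j,\mu)$. Extend $S$ by continuity to the closure of this subspace, and by zero on its orthogonal complement. Set
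\[
W_{k+1}=W_1+S(W_k^{\,n+1}),
\]
which has the required dimension.

Applying the induction hypothesis to each entry of $\mathcal Dg$ gives $u\in W_k^{\,n+1}$ with $\|\mathcal Dg-u\|_{(j+1)}\le\delta^k\|\mathcal D^{k+1}g\|_{L^2(\mu)}$. Since $g-(\Pi g+Su)=S(\mathcal Dg-u)$, Eq.~\ref{eq:iterate} holds for $k+1$.

Finally, take $W=W_p$. With norms in $L^2(\mu)$,
\[
\delta^{2p}\|\mathcal D^pg\|^2=\delta^{2p}\sum_{k=0}^p\binom pk p^{2(p-k)}\|\nabla^kg\|^2\le(2e^{-10})^p\sum_{k=0}^p\Gamma^{-2k}\|\nabla^kg\|^2,
\]
which gives Eq.~\ref{eq:space}. Also, $\log\dim W\le(d+p)\log(n+2)\le C\kappa p^3\Gamma^2$.
\end{proof}

\section{Proof of the Bond Dimension Upper Bound}\label{a:upper}

\subsection{A Single Cut}

\begin{lemma}\label{lem:cut}
Let $Q$ be a noisy log-concave mixture with parameters $(m,\kappa,L)$, and let $p\ge\max(3,\log N,\log m)$ be an integer. For each cut there is a real function $\psi$ with $\|\sqrt Q-\psi\|_2\le e^{-p}$ whose rank across that cut is at most $\exp\big(C\kappa p^7(I+\kappa p^5)\big)$.
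\end{lemma}

\begin{proof}
Until the last step, assume that every $X^{(a)}$ has compact support. We approximate each term of the identity
\begin{equation}\label{eq:split}
\sqrt Q=\sum_a\pi_aQ_a/\sqrt Q .
\end{equation}
Fix $a$, and write $h_b=\log(Q_a/Q_b)$ and $K_b=\KL(Q_a,Q_b)$.

\emph{a. Discard distant components.} By (F2) and Eq.~\ref{eq:high} with $k=1$,
\[
\|h_b-K_b\|_{L^{8p}(Q_a)}\le C\sqrt{\kappa p^5(K_b+\kappa p)} .
\]
Call $b$ \emph{near} if $K_b<C_2\kappa p^5$ and \emph{far} otherwise, where $C_2$ is a large universal constant. The index $a$ itself is near. For far $b$ the right side above is at most $K_b/(2e)$, so Markov's inequality gives
\begin{equation}\label{eq:overlap}
\int\min(Q_a,Q_b)\le Q_a(h_b<K_b/2)+e^{-K_b/2}\le2e^{-8p}.
\end{equation}

Put $Q_*=\sum_{b\text{ near}}\pi_bQ_b$ and $\psi_a=\pi_aQ_a/\sqrt{Q_*}$, so that $\psi_a^2\le\pi_aQ_a$. Since $(1-\sqrt x)^2\le1-x$ on $[0,1]$,
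\[
\Big(\psi_a-\frac{\pi_aQ_a}{\sqrt Q}\Big)^2\le\pi_aQ_a\Big(1-\frac{Q_*}Q\Big)=\sum_{b\text{ far}}\frac{\pi_aQ_a\,\pi_bQ_b}{Q}\le\sum_{b\text{ far}}\min(Q_a,Q_b).
\]
By Eq.~\ref{eq:overlap}, replacing the $a$th term of Eq.~\ref{eq:split} with $\psi_a$ costs at most $\sqrt{2m}\,e^{-4p}$ in $L^2$.

\emph{b. Bound the derivatives.} Let $\mu,\mu'$ be the marginals of $Q_a$ on the two sides of the cut, and let $\iota=\log(Q_a/(\mu\otimes\mu'))$. Then
\[
\psi_a=\sqrt{\mu\otimes\mu'}\;g,\qquad g=F^{-1/2},\qquad F=\sum_{b\text{ near}}\frac{\pi_b}{\pi_a^2}\,e^{-u_b},\qquad u_b=\iota+h_b,
\]
and $g^2\le e^\iota$. The density $\mu\otimes\mu'$ is noisy log-concave, and $\KL(Q_a,\mu\otimes\mu')\le I$. Lemma~\ref{lem:ratio} thus applies to $\iota$ as well as to each $h_b$. For near $b$ and $1\le k\le p$ it gives
\[
\|\nabla^ku_b\|_{L^{8p}(Q_a)}\le\alpha R^{k-1},\qquad \alpha=Cp\sqrt{I+\kappa p^5},\qquad R=20p .
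\]
Define the functions
\[
\rho=\max_{b\text{ near},\;1\le k\le p}R^{1-k}|\nabla^ku_b|,\qquad \tau=\rho+pR .
\]
Then $\|\rho\|_{L^{8p}(Q_a)}\le(mp)^{1/(8p)}\alpha\le2\alpha$.

For $k\le p$, Eqs.~\ref{eq:faa} and~\ref{eq:partitions} give $|\nabla^ke^{-u_b}|\le\tau^ke^{-u_b}$, and hence $|\nabla^kF|\le\tau^kF$. The $s$th derivative of $x^{-1/2}$ has modulus at most $s!\,x^{-1/2-s}$, so a second application gives $|\nabla^kg|\le(p\tau)^kg$. Setting $\Gamma=2p(2\alpha+pR)$, we conclude that
\begin{equation}\label{eq:gsmooth}
\int|\nabla^kg|^2\,d\mu\,d\mu'\le\E_{Q_a}(p\tau)^{2k}\le(\Gamma/2)^{2k}\qquad(0\le k\le p).
\end{equation}
Note that $\Gamma^2\le Cp^4(I+\kappa p^5)$.

\emph{c. Project.} Take $G$ and $W$ from Lemma~\ref{lem:space} for this $\mu$ and $\Gamma$. For $\mu'$-almost every $z$, replace $g(\cdot,z)$ by its orthogonal projection onto $W$ on the set $G$, and by zero outside $G$. The resulting function has rank at most $\dim W$, and multiplication by $\sqrt{\mu\otimes\mu'}$ preserves this bound.

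By Eqs.~\ref{eq:space} and~\ref{eq:gsmooth}, the squared error in $L^2(\mu\otimes\mu')$ over $G$ is at most $2e^{-8p}$. Since $g^2\le e^\iota$, the squared error outside $G$ is at most $\mu(G^c)\le e^{-8p}$. Summing over $a$ gives a function of rank at most $m\exp(C\kappa p^3\Gamma^2)$ whose distance from $\sqrt Q$ is at most
\[
m\big(\sqrt{2m}+\sqrt3\big)e^{-4p}\le4e^{-5p/2}\le\tfrac12e^{-p}.
\]

\emph{d. Remove compact support.} In general, condition each $X^{(a)}$ on the event $E$ that it lies in a large ball. This preserves log-concavity. As the radius grows, the covariances converge and are eventually at most $2\kappa\,\Id$. For $Y=X^{(a)}+Z$, conditioning on the indicator of $E$ increases mutual information by at most $\log2$. Thus
\[
\Pr(E)\,I_n\big(\text{law of }Y\text{ given }E\big)\le I+\log2,
\]
and the new value of $I$ is eventually at most $2I+2$. The new mixture converges to $Q$ in $L^1$, so its square root converges to $\sqrt Q$ in $L^2$. Applying the compact case at a sufficiently large radius proves the lemma.
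\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\upperthm*

Let $p=C_3\ell$, where $C_3$ is a large universal integer, and let $\chi_0$ be the rank bound of Lemma~\ref{lem:cut}, rounded up.

\emph{a. Assemble the MPS.} By (F4), the mixture of the $X^{(a)}$ satisfies the hypothesis of Theorem~\ref{thm:feature} with a universal $B$. Take $D=\lceil C_BLp^3\rceil$ and $\Pi=\Pi_1\cdots\Pi_N$. These projections commute, so $\|\sqrt Q-\Pi\sqrt Q\|_2\le\sqrt Ne^{-p}$.

The operator $\Pi$ increases neither norms nor ranks. By Lemma~\ref{lem:cut}, the finite tensor $\Pi\sqrt Q$ is therefore within $e^{-p}$ of rank $\chi_0$ across each cut. Successive singular value decompositions produce a real MPS of bond dimension $\chi_0$ whose squared error is at most the sum of these squared errors (Theorem~2.2 of~\cite{oseledets}). Normalizing at most doubles the distance to the unit vector $\sqrt Q$. We obtain a real MPS $\Phi_0$ of unit norm with
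\[
\TV(Q,\Phi_0^2)\le\|\sqrt Q-\Phi_0\|_2\le4\sqrt Ne^{-p}.
\]

\emph{b. Convert to KL divergence.} Let $\Psi(y)=\prod_jf_0(y_j)$ and
\[
\Phi=\sqrt{1-e^{-p}}\;\Phi_0+\mathrm i\,e^{-p/2}\,\Psi .
\]
This MPS has bond dimension at most $\chi_0+1$. Its BM is $\Qh=(1-e^{-p})\Phi_0^2+e^{-p}\Psi^2$, so $\TV(Q,\Qh)\le5\sqrt Ne^{-p}$.

Put $u=\max(0,\log(Q/\Qh))$. Since $Q\le(2\pi)^{-N/2}$ and $\Qh\ge e^{-p}\Psi^2$, we have $u\le p+|y|^2/L+N\log L$. By (F4), $\|u\|_{L^2(Q)}\le p+CNL$. Moreover,
\[
Q(u>\varepsilon/2)\le\frac{\TV(Q,\Qh)}{1-e^{-\varepsilon/2}}\le\frac{20\sqrt Ne^{-p}}\varepsilon .
\]
The Cauchy-Schwarz inequality gives
\[
\KL(Q,\Qh)\le\E_Qu\le\frac\varepsilon2+(p+CNL)\Big(\frac{20\sqrt Ne^{-p}}\varepsilon\Big)^{1/2},
\]
which is at most $\varepsilon$ when $C_3$ is large enough. The bounds on $\chi$ and $D$ follow from $p=C_3\ell$. \qed

\section{Proof of the Bond Dimension Lower Bound}\label{a:lower}

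\lowerthm*

Across any cut, write the Schmidt decomposition $\Phi=\sum_{j\le\chi}s_j\,u_j\otimes v_j$, allowing zero coefficients. By Cauchy-Schwarz,
\begin{equation}\label{eq:dominate}
\Qh\le\chi\;\nu\otimes\nu',\qquad \nu=\sum_js_j^2|u_j|^2,\qquad \nu'=\frac1\chi\sum_j|v_j|^2,
\end{equation}
where $\nu$ and $\nu'$ are probability densities.

Choose a component $a$ and a cut that attain $I$, and define $\mu,\mu',\iota$ as in Lemma~\ref{lem:cut}. Under $Q_a$, the function $\iota$ has mean $I$. By (F2) and Eq.~\ref{eq:fisher} with $p=\ell$, its variance is at most $v^2=C\kappa\ell^3(I+1)$. Consider the event
\[
E=\{\iota\ge I-3v\}\cap\{\nu\le20\mu\}\cap\{\nu'\le20\mu'\}.
\]
The inequalities of Chebyshev and Markov give $Q_a(E)\ge1-\frac19-\frac1{10}>\frac34$. Hence $\Qh(E)\ge\frac34\pi_a-\varepsilon\ge2\varepsilon$. On the other hand, Eq.~\ref{eq:dominate} gives
\[
\Qh(E)\le400\chi\,(\mu\otimes\mu')(E)\le400\chi\,e^{-I+3v}.
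\]
Thus $\log\chi\ge I-3v-\log(200/\varepsilon)$. Since $\log(200/\varepsilon)\le C\ell$, this proves Theorem~\ref{thm:lower}. \qed

\section{Counterexamples}\label{a:limits}

\limitthm*

Parts (a) and (b) use the sign pattern counting argument of Alon, Frankl and R\"odl~\cite{alon}.

\begin{lemma}\label{lem:warren}
For every sufficiently large $k$ there is $\xi\in\{0,1\}^{k\times k}$ such that each real matrix $H$ with $\sum_{a,b}|H_{ab}-e^{-\xi_{ab}}|\le k^2/40$ has rank at least $ck$.
\end{lemma}

\begin{proof}
Subtract from all entries of $H$ a number in $(0.68,0.69)$ that is not one of its entries. This increases the rank by at most one, and the resulting signs determine $\xi$ except in at most $k^2/10$ places.

Warren's theorem~\cite{warren} states that $s$ real quadratic polynomials in $v\le s$ variables have at most $(8es/v)^v$ strict sign patterns. Matrices of size $k\times k$ and rank at most $r\le k/2$ therefore have at most $(4ek/r)^{2rk}$ such patterns. For $r\le ck+1$ with $c$ small, this is at most $2^{k^2/4}$. Each pattern is within Hamming distance $k^2/10$ of at most $2^{k^2/2}$ others. Some $\xi$ is not accounted for.
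\end{proof}

\subsection{Log-Concave Data without Noise}

Let $N=2n$, and let $\beta$ be the uniform law on the unit ball of $\R^n$. We use random caps, in the manner of Nazarov~\cite{nazarov}. For independent uniform unit vectors $u_1,\dots,u_J$, put $U_a(x)=n(u_a\cdot x-\frac12)$. One coordinate of $u_a$ has density proportional to $(1-t^2)^{(n-3)/2}$. Let $q\le e^{-cn}$ be the probability that this coordinate exceeds $\frac12$. The form of the density gives
\begin{align*}
\Pr\big(U_a(x)>-1\big)&\le C_4q&&\text{for }|x|\le1,\\
\Pr\big(0<U_a(x)\le1\big)&\ge cq&&\text{for }1-1/n\le|x|\le1 .
\end{align*}
Take $J=\lfloor1/(2C_4q)\rfloor$, and define the disjoint cells
\[
E_a=\{x:\ |x|\le1,\ 0<U_a(x)\le1,\ U_b(x)\le-1\text{ for all }b\ne a\}.
\]
The shell $1-1/n\le|x|\le1$ has $\beta$-measure at least $\frac12$, so the expected total measure of the cells is at least a positive constant. By rotation invariance, each cell has measure at most $C_4q\le1/J$. For some choice of vectors, there are therefore $k\ge cJ$ cells of measure at least $c/J$. Label these $1,\dots,k$.

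Take $\xi$ from Lemma~\ref{lem:warren}. Set $U_0=0$, and let $\xi_{ab}=0$ when $a$ or $b$ is zero. The function
\[
V(x,x')=\max_{0\le a,b\le k}\big[U_a(x)+U_b(x')+\xi_{ab}\big]
\]
is convex and nonnegative. For $a,b\ge1$ it equals $U_a(x)+U_b(x')+\xi_{ab}\le3$ on $E_a\times E_b$. Hence $P=\mathcal Z^{-1}e^{-V}\,\beta\otimes\beta$ is log-concave, with normalizing constant $c\le\mathcal Z\le1$.

Rescale all coordinates by $\sqrt n$, keeping the same notation. Then $\beta$ has second moment matrix at most $\Id$, and Stirling's formula gives $\beta\le C\sqrt n\,\gamma$. So $P$ has covariance at most $C\,\Id$, and $P\le CN\gamma$. Mutual information is at most the KL divergence from any product law, so $I_j(P)\le\log(CN)$ for every cut $j$.

Suppose $\TV(P,\Qh)\le\varepsilon$. On the product of the two balls, $F=\Qh/(\beta\otimes\beta)$ has rank at most $\chi^2$. Choose $x_a$ and $x'_a$ independently from $\beta$ conditioned on $E_a$, and set
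\[
H_{ab}=\mathcal Z\,e^{U_a(x_a)+U_b(x'_b)}F(x_a,x'_b).
\]
This matrix has rank at most $\chi^2$, and $\E\sum_{a,b}|H_{ab}-e^{-\xi_{ab}}|\le CJ^2\varepsilon\le Ck^2\varepsilon$. For a small enough constant $\varepsilon$, Lemma~\ref{lem:warren} gives $\chi^2\ge ck$. This proves (a).

\subsection{Noisy Data without Log-Concavity}

Let $r=\lceil4\log N\rceil$, $n=\lfloor N/(2r)\rfloor$ and $k=2^n$. Index the matrix $\xi$ of Lemma~\ref{lem:warren} by strings $a,b\in\{\pm1\}^n$, and draw $(a,b)$ with probability $e^{-\xi_{ab}}/\mathcal Z$, where $k^2/e\le\mathcal Z\le k^2$. Form $X$ by repeating each bit of $a$, and then each bit of $b$, exactly $r$ times, and padding with zeros.

The law of the bits is at most $e$ times the uniform law, and a cut splits the copies of at most one bit. Every cut of $X$, and hence of $X+Z$, therefore has mutual information at most $1+\log2\le2$.

Decode each bit as the sign of the sum of its noisy copies. All bits are correct except with probability at most $Ne^{-r/2}\le1/N$. Suppose $\TV(Q,\Qh)\le\varepsilon$, and let $H_{ab}$ be $\mathcal Z$ times the probability under $\Qh$ of decoding $(a,b)$. The decoding regions are product sets across the cut between $a$ and $b$, so $H$ has rank at most $\chi^2$. Also,
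\[
\sum_{a,b}|H_{ab}-e^{-\xi_{ab}}|\le2k^2(\varepsilon+1/N).
\]
For $\varepsilon\le1/100$, Lemma~\ref{lem:warren} gives $\chi^2\ge c2^n$. This proves (b).

\subsection{A Weakly Correlated Gaussian}

Let $N=2n$, and let $Q$ be the centered Gaussian law of $(x,x')\in\R^n\times\R^n$ in which the pairs $(x_j,x'_j)$ are independent, with unit variances and correlation $n^{-1/2}$. For $n\ge4$, this is noisy log-concave with $\sigma^2=\frac12$, $\kappa=2$ and $L=1$. It has $I=-\frac n2\log(1-\frac1n)\le1$.

\emph{a. Born machines.} In terms of the orthonormal multivariate Hermite polynomials $H_\alpha$, Mehler's formula reads
\[
F:=Q/\gamma=\sum_\alpha n^{-|\alpha|/2}H_\alpha(x)H_\alpha(x').
\]
In particular $\|F\|_2\le2$, where norms in this step are taken under $\gamma$. Let $k=\lfloor\log N/(3\log\log N)\rfloor$. The number $d$ of indices with $|\alpha|=k$ satisfies $n^k/k!\le d\le n^k$. Suppose that $\TV(Q,\Qh)\le1/N$ and $\chi^2\le d/2$.

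With $\nu,\nu'$ from Eq.~\ref{eq:dominate} at the middle cut, let $\widehat F$ equal $\Qh/\gamma$ on the product set $\{\nu\le N\gamma\}\times\{\nu'\le N\gamma\}$ and zero elsewhere. This set has $Q$-measure at least $1-2/N$. Thus $\widehat F$ has rank at most $\chi^2$, and
\[
\|F-\widehat F\|_1\le4/N,\qquad \|F-\widehat F\|_2\le2\chi N^2 .
\]
Put $q=2(k+3)\log N$. Interpolation gives
\[
\|F-\widehat F\|_{q/(q-1)}\le(4/N)(\chi N^3)^{2/q}\le4e/N .
\]
By (F5) and duality, the projection of $F-\widehat F$ onto polynomials of degree at most $2k$ has norm at most $4eq^k/N$. For large $N$ this is at most $4eN^{-1/3}$.

The coefficients of $H_\alpha(x)H_{\alpha'}(x')$ with $|\alpha|=|\alpha'|=k$ form the matrix $n^{-k/2}\Id$ for $F$, and a matrix of rank at most $d/2$ for $\widehat F$. The same projection therefore has squared norm at least
\[
n^{-k}d/2\ge1/(2\,k!)\ge N^{-1/3}/2 .
\]
This is a contradiction for large $N$. Hence $\chi^2>n^k/(2\,k!)$, which gives the first assertion of (c).

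\emph{b. Hidden Markov models.} Conditioning on the hidden state at the middle cut writes a model with $r$ states as a mixture $P=\sum_{s\le r}\pi_s\,\mu_s\otimes\mu'_s$. Suppose $\TV(Q,P)\le\varepsilon=1/50$. On each side, the set where the marginal of $P$ exceeds $2\gamma$ has $P$-measure at most $2\varepsilon$; any singular part is included in this set. Condition on the product of the two complements, and keep the same notation.

Now $P$ is still a mixture of at most $r$ products, $\TV(Q,P)\le5\varepsilon$, and both marginals are at most $3\gamma$. Since $\pi_s\mu_s\le3\gamma$,
\[
\sum_s\pi_s\,\KL(\mu_s,\gamma)\le\lambda:=\log(3r),
\]
and the same holds on the other side. Talagrand's inequality $W_2(\mu_s,\gamma)^2\le2\KL(\mu_s,\gamma)$~\cite{talagrand} gives couplings $(x,g)$ and $(x',g')$, independent given $s$, in which $g,g'$ are standard Gaussian given $s$ and $\E|x-g|^2,\ \E|x'-g'|^2\le2\lambda$. Expanding the inner product gives
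\[
\E|x\cdot x'-g\cdot g'|\le2\sqrt{2\lambda}+2\lambda .
\]

Let $\varphi$ be $x\cdot x'/\sqrt n$ clipped to $[-1,1]$. It has mean zero under $\gamma$, so $\E_P\varphi\le(2\sqrt{2\lambda}+2\lambda)/\sqrt n$. Under $Q$, the variable $x\cdot x'/\sqrt n$ converges to a normal law with mean one and variance one, so $\E_Q\varphi>0.6$ for large $n$. Since $|\E_Q\varphi-\E_P\varphi|\le10\varepsilon=0.2$, we must have $\lambda\ge c\sqrt n$. This completes the proof of Theorem~\ref{thm:limits}. \qed

\end{document}
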